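# A Near-Optimal Lower Bound for Compiling Joint Distributions to Ordered BDDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic programming language Dice compiles a program to a multi-rooted ordered binary decision diagram (BDD) over its coin flips, with one root for each returned bit and one for the observations. Programs that denote the same distribution can have diagrams of exponentially different sizes. A lower bound for one program therefore leaves open whether a better encoding exists.

We prove a lower bound for all encodings at once. We give a tuple-valued program of length $O(n\log n)$ with $2n$ fair flips such that every program with the same distribution compiles, in every variable order, to $2^{\Omega(n/\log^3 n)}$ nodes. The competing program may use any number of flips, arbitrary real parameters, and observations. Exhaustive enumeration gives $2^{O(n)}$ nodes, so the exponent is optimal up to a polylogarithmic factor. We also show that, for some constant $c>0$, every diagram of size at most $2^{cn^{1/3}/\log n}$ has total variation distance $1-2^{-\Omega(n^{1/3}/\log n)}$ from this distribution. Both bounds are unconditional. Both require that the roots share one variable order, as they do in Dice: with two orders, $O(n^3)$ nodes suffice.

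## 1 Introduction

Knowledge compilation performs exact probabilistic inference by translating a model into a representation on which weighted model counting is cheap. Holtzen, Van den Broeck, and Millstein [2020] brought this approach to a functional language, Dice. A Dice program that returns a tuple becomes a multi-rooted BDD, which is then reused for many queries about the joint distribution. The size of this diagram is a lower bound on the cost of compilation.

That size depends heavily on how the program is written. Later work shrinks it by merging flips [Cheng et al. 2021], re-encoding integers [Cao et al. 2023], and generating discretized densities bit by bit [Garg et al. 2024]. Such transformations preserve the distribution while changing the Boolean functions being compiled. Classical BDD lower bounds concern a fixed function, so they do not limit these transformations. Neither does the PSPACE-hardness of inference, since a small equivalent program may exist and be hard to find.

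In this paper we ask how much an ideal optimizer could achieve. We give it unlimited time and let it output any program with the right distribution. If the program returns one Boolean, a single flip always suffices. For joint distributions, we show that the optimizer can be forced to do nearly as badly as exhaustive enumeration.

The difficulty is that a small multi-rooted BDD is a powerful generator of distributions. Each root remembers little about the flips it has read, but together the roots can remember more than the entire entropy of the output. In particular, they can generate any linear code, and good codes are the standard hard examples for small-space samplers [Chattopadhyay et al. 2022] and constant-depth samplers [Lovett and Viola 2011].

Our contributions are the following:

- We describe a short program, *mutual rotation* (Section 2), and a model that covers every possible rewriting of it (Section 3).
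- We prove that every equivalent program needs $2^{\Omega(n/\log^3 n)}$ nodes. The main tool is an entropy inequality for arrays of random variables (Sections 4.1–4.3).
- We prove a bound of $2^{\Omega(n^{1/3}/\log n)}$ nodes for approximations, even at total variation distance $1-2^{-cn^{1/3}/\log n}$ for a small constant $c>0$ (Section 4.4).
- We transfer the bounds to joint distributions of Bayesian networks with at most three parents per node. We also show that a second variable order removes the blowup for mutual rotation (Section 5).

Complete proofs are in Appendix B.

## 2 An Overview of the Lower Bound

We first show that rewriting can defeat a classical lower bound. We then present a program that resists rewriting and explain why it does.

### 2.1 Rewriting a Hard Function

Consider a program that flips fair coins $x_1,\dots,x_n$, computes their sum $w$, and returns $(x,x_w)$, where $x_0$ is false. The last output is the hidden weighted bit function, which needs $2^{\Omega(n)}$ BDD nodes in every order [Bryant 1991].

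An equivalent program draws $w$ first, as the sum of $n$ other fair coins. It then generates $x$ from left to right. When $\rho$ ones remain to be placed, it sets $x_i$ to a flip $g_{i,\rho}$ of bias $\rho/(n-i+1)$. This program has $O(n^2)$ flips. Each output can be computed in one pass over them while storing $w$, $\rho$, and a constant number of bits. Its diagram therefore has $O(n^5)$ nodes.

### 2.2 Mutual Rotation

Let $n=2^k$, and index $n$-bit strings by $\mathbb Z_n$. For $0\le i<\lfloor n/k\rfloor$, the *field* $\langle x\rangle_i\in\mathbb Z_n$ is the number with binary digits $x_{ik},\dots,x_{ik+k-1}$. Define $\mathrm{rot}(x,v)_u=x_{u+v}$. The program $\mathsf{Rot}_n$ is, schematically:

```
let x = (flip 0.5, ..., flip 0.5) in     // n flips
let y = (flip 0.5, ..., flip 0.5) in     // n flips
(x, y,
 rot(x, <y>_0), rot(x, <y>_1), ...,      // every field of y
 rot(y, <x>_0), rot(y, <x>_1), ...)      // every field of x
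```

The function `rot` is a barrel shifter with $k$ stages of $n$ conditionals. Stage $j$ rotates by $2^j$ if digit $j$ of the offset is set. Each call takes $O(k)$ syntax nodes, so the program has $O(n\log n)$ syntax nodes in all.

We write $\mu_n$ for its distribution, and call a value *valid* if it lies in the support of $\mu_n$. Each valid value has probability $4^{-n}$ and validity is easy to check, so point probabilities are trivial to compute.

### 2.3 Why Rewriting Fails

An equivalent program need not have flips that correspond to $x$ or $y$. Nevertheless, its variable order has a cut at which the earlier flips matter substantially for one string, say $x$, while some fields of $y$ remain unpredictable.

At this cut, the bit $x_u$ must agree with bit $u-v$ of a rotated copy, for an offset $v$ that is not yet known. Whatever $x_u$ needs from the earlier flips must therefore be stored by its own root and also by an essentially random root in each of several copies.

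We show that information shared in this way is scarce. The nodes reached by $O(\log^2 n)$ roots suffice, with good probability, to reconstruct all of $x$ from the later flips. Since the earlier flips matter substantially for $x$, those few nodes must carry many bits, and the diagram must be large.

## 3 BDD Samplers

### 3.1 The Model

**Definition 3.1.** A *BDD sampler* consists of independent Boolean variables $f_1,\dots,f_m$ with arbitrary biases, and a multi-rooted BDD in the order $f_1<\dots<f_m$. Its roots are $\varphi_1,\dots,\varphi_M$ and $\gamma$, where $\gamma$ is true with positive probability. Its *distribution* is the law of $(\varphi_1,\dots,\varphi_M)$ conditioned on $\gamma$. Its *size* $S$ is the number of nodes, including terminals.

We delete variables that label no node, so $m\le S$.

The Compilation Correctness theorem of Holtzen et al. [2020] states that a Dice program's normalized distribution is the law of its compiled output formulas conditioned on its accepting formula $\gamma$. Thus every program with positive acceptance probability, compiled in any variable order, is a BDD sampler for its distribution. This is the only property of the compiler that we use.

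The *overlap* of a distribution $P$ with $\mu_n$ is
$$\eta=\sum_z\min\{P(z),\mu_n(z)\}=1-d_{\mathrm{TV}}(P,\mu_n).$$
A sampler is *sound* if its distribution gives probability zero to invalid values. An exact sampler for $\mu_n$ is sound and has $\eta=1$.

A *cut* $\ell$ splits an assignment into a prefix $a$ of $\ell$ flips and a suffix $b$. The *state* of a root is the node reached from it after reading $a$. A state takes at most $S$ values, and together with $b$ it determines the root's value.

### 3.2 Expressiveness

Several distributions that are hard for other samplers are easy in this model.

**Proposition 3.2.** *The following have BDD samplers without observations.*

1. *The uniform distribution on any linear subspace of $\mathbb F_2^M$, with size $O(M^2)$.*
2. *The uniform distribution on $N\times N$ permutation matrices, with size $O(N^6)$.*
3. *The $M$-bit output of any width-$w$ machine that reads $m$ random bits once and emits bits as it runs, with size $O(M^2mw)$.*
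4. *Any distribution on $\{0,1\}^M$, with at most three states per root at every cut, but possibly exponentially many flips.*

By part 4, a lower bound cannot rest on the number of states alone. It must also use the inequality $m\le S$.

## 4 Lower Bounds for BDD Samplers

We develop the argument in stages: a choice of cut, an entropy inequality, and then the two theorems. Throughout, the sampler has size $S$ and overlap $\eta>0$ with $\mu_n$. Logarithms are base 2, and
$$\lambda=\log\frac{32S^3}{\eta^2}.$$
We write $X$ and $Y$ for the sampler's first two output strings, viewed as functions of its flips.

### 4.1 Choosing a Cut

The first lemma replaces the balanced partition used in classical BDD lower bounds. It also disposes of observations, however small their probability.

**Lemma 4.1 (Cut).** *Suppose $3\lambda\le D\le n/2$. After possibly exchanging the roles of $X$ and $Y$, there are a cut, distributions $\alpha$ on prefixes and $\beta$ on suffixes, and a random pair $(A,B)$ with law $Q$, such that:*

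- **(C1)** *Every pair in $\operatorname{supp}\alpha\times\operatorname{supp}\beta$ has positive probability and satisfies $\gamma$.*
- **(C2)** *$Q(a,b)\le2^\lambda\alpha(a)\beta(b)$ for all $a,b$.*
- **(C3)** *Every $(a,b)\in\operatorname{supp}Q$ produces a valid value and satisfies*
$$\alpha\{a':X(a',b)=X(a,b)\}\le2^{-D}.$$
- **(C4)** *For every integer $1\le r\le n/k$, some tuple $\sigma=(\sigma_1,\dots,\sigma_r)$ of distinct fields of $Y$ satisfies*
$$rk-H_Q(\sigma\mid A)\le 4rkD/n.$$

Condition (C3) says that the prefix matters for $X$. Condition (C4) says that it reveals little about some offsets.

### 4.2 An Entropy Inequality for Arrays

Let $I$ be a finite set, and let $W[u]$, for $u=(u_0,\dots,u_r)\in I^{r+1}$, be jointly distributed random variables with finite ranges. The *slice* $(j,e)$ is the collection of entries with $u_j=e$. We call $j$ its *direction*.

**Lemma 4.2 (Slices).** *Let $Z_0$ be a finitely valued random variable, and suppose every slice in direction $0$ has entropy at most $h$ given $Z_0$. For every integer $T\ge0$, one can choose at most $T$ slices in each direction $1,\dots,r$ so that*
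$$\mathop{\mathbb E}_{u\in I^{r+1}}H(W[u]\mid Z)\le\frac{h}{\binom{r+T}{r}},$$
*where $Z$ consists of $Z_0$ and the contents of the chosen slices.*

For $r=1$ the bound is $h/(T+1)$, and the proof is the familiar pinning argument [Montanari 2008; Raghavendra and Tan 2012]. For $r=T$ the bound decreases exponentially in $r$, although only $r^2$ slices are revealed. This is what gives a nearly linear exponent.

### 4.3 Exact & Sound Samplers

We apply Lemma 4.2 with one direction for the bits of $X$ and one for each of $3k$ rotated copies.

**Theorem 4.3 (Sound samplers).** *Let $n=2^k$ with $k\ge8$. Every sound BDD sampler of size $S$ and overlap $\eta$ with $\mu_n$ satisfies*
$$32S^3\ \ge\ \eta^2\,2^{\,n/(100k^3)}.$$
*In particular, every Dice program with distribution $\mu_n$ compiles to $2^{\Omega(n/\log^3n)}$ nodes in every variable order.*

For comparison, giving each output of $\mathsf{Rot}_n$ a complete decision tree takes $O(n^24^n)$ nodes.

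### 4.4 Approximate Samplers

The proof of Theorem 4.3 uses validity on all of $\operatorname{supp}\alpha\times\operatorname{supp}\beta$. An approximate sampler may be valid on only a tiny part of this set. We handle this by selecting a few suffixes that are valid for the given prefix, and accounting for what the selection reveals about the prefix. The price is a smaller exponent.

**Theorem 4.4 (Arbitrary samplers).** *For all sufficiently large $n=2^k$, every BDD sampler of size $S$ and overlap $\eta$ with $\mu_n$ satisfies*
$$32S^3\ \ge\ \eta^2\,2^{\,n^{1/3}/(200k)}.$$
*In particular, if $S\le2^{n^{1/3}/(1200k)}$, then its total variation distance from $\mu_n$ is at least $1-6\cdot2^{-n^{1/3}/(800k)}$.*

## 5 Discussion & Analysis

### 5.1 Discrete Bayesian Networks

Holtzen et al. [2020] compute all marginals of a Bayesian network by compiling its joint distribution once. Our bounds apply to every encoding of that task, and they persist when the network has no deterministic nodes.

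**Corollary 5.1.** *For $n=2^k$ there are two explicit Bayesian networks, each with $O(n^2)$ Boolean nodes and at most three parents per node, with the following properties.*

1. *Every BDD sampler for the joint distribution of the first has size $2^{\Omega(n/\log^3n)}$.*
2. *All table entries of the second are at least $1/n^2$. Every BDD sampler within total variation distance $1/32$ of its joint distribution has size $2^{\Omega(n^{1/3}/\log n)}$.*

### 5.2 What Does Help?

A small change to the compilation target achieves what no change to the source program can.

**Proposition 5.2.** *The outputs of $\mathsf{Rot}_n$ can be divided between two multi-rooted BDDs over the same flips, each with its own order and with size $O(n^3)$. Moreover, each output bit has a decision tree of depth at most $k+1$.*

Decision trees are free BDDs. They also give structured deterministic DNNF circuits of polynomial size for any variable tree, by taking the disjunction of their accepting paths. Both targets therefore represent $\mu_n$ in polynomial size. Their advantage over ordered BDDs survives arbitrary rewriting, conditioning, and approximation.

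Conversely, our proofs use only that there are at most $S$ flips and that each root has at most $S$ subfunctions at each cut. Complement edges do not avoid the bounds, and neither does storing the roots separately in a common order.

## 6 Related Work

**Optimizing probabilistic programs.** Cheng et al. [2021], Cao et al. [2023], and Garg et al. [2024] give transformations and encodings that shrink BDDs. Peterseim and Lopuhaä-Zwakenberg [2026] give a parameterized inference algorithm, along with programs on which Dice's compilation blows up. Those programs return one Boolean and so have small equivalents.

**Lower bounds for functions.** Exponential bounds for fixed functions are known for BDDs [Bryant 1991] and for richer model-counting representations [Beame et al. 2013]. Bova [2016] separates sentential decision diagrams from ordered BDDs. Using shifts to defeat every variable order is a classical device, found for example in Bryant's bound for multiplication. These arguments restrict and partition the function's inputs. In our setting the optimizer chooses the inputs.

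**The complexity of distributions.** Viola [2012] initiated the systematic study of sampling lower bounds. The closest work is that of Chattopadhyay, Goodman, and Zuckerman [2022]. They prove exponential bounds for a single read-once branching program that emits all the outputs. They also show that sampling input–output pairs can be easier than computing them, as in Section 2.1. By Proposition 3.2, BDD samplers simulate their machines with overhead polynomial in length and width, and also generate the good linear codes that are hard for those machines.

Byramji et al. [2026] give a unified treatment of local, constant-depth, communication, small-space, and low-degree polynomial sources. Khodabandeh and Shinkar [2026] and Zhong [2026] prove further bounds for polynomial sources. These models do not give each output its own branching program. We know of no published bound comparable to Theorem 4.3 or 4.4 for that setting.

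**Proof techniques.** Cutting a source at an entropy threshold and conditioning on a state comes from work on small-space sources [Kamp et al. 2011]. Discarding heavy outputs follows Chattopadhyay et al. [2022]. Lemma 4.2 extends the pinning argument to information common to many variables, in the sense of Gács and Körner [1973]. The higher-order pinning bound of Manurangsi and Raghavendra [2017] controls a different quantity, total correlation, at rate $1/T$.

## 7 Conclusion

We gave a short program whose joint distribution needs a multi-rooted ordered BDD of size $2^{\Omega(n/\log^3 n)}$ however it is encoded, and of size $2^{\Omega(n^{1/3}/\log n)}$ even when it is loosely approximated. Two variable orders represent it in polynomial size.

Three questions remain open. Can the logarithmic loss in Theorem 4.3 be removed? Does a nearly linear exponent hold for approximate samplers? And is there an explicit distribution that stays hard when every root may choose its own order?

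## A Notation

We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\mathrm{KL}$ for relative entropy, all in bits. The law of $A$ under $Q$ is $Q_A$. The symbol $\mathcal U$ denotes the uniform distribution on offsets or tuples of offsets. The definition of $\lambda$ gives $\lambda\ge5$ and $\log S\le\lambda/3$.

We use the chain rules, data processing, and the following standard facts.

- **Pinsker's inequality.** $d_{\mathrm{TV}}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- **Comparison with a product.** If $(A,B)\sim Q$, then $I(A;B)\le\mathrm{KL}(Q\|\alpha\times\beta)$ for any distributions $\alpha,\beta$.
- **Guessing.** Guessing a most likely value of $W$ given $Z$ fails with probability at most $H(W\mid Z)$. Indeed, every other value has conditional probability at most $1/2$, so its surprise is at least one bit.

## B Proofs

### B.1 Key Lemmas

**Proof of Lemma 4.1.** In this proof, $\Pr$ denotes the law of the flips conditioned on $\gamma$.

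*Step 1: discard heavy strings.* For $W\in\{X,Y\}$, call a string $w$ heavy for $W$ if $\Pr[W=w]>(8/\eta)2^{-n}$. At most $\eta2^n/8$ strings are heavy for each $W$. The first two components of $\mu_n$ are uniform, so values with a heavy first or second component contribute at most $\eta/4$ to the overlap.

Let $E_0$ be the event that the output is valid and neither component is heavy. Then $\Pr[E_0]\ge3\eta/4$.

*Step 2: exclude large jumps.* For $0\le\ell\le m$, let $C_\ell$ consist of the state of $\gamma$ at cut $\ell$ and the suffix $(f_{\ell+1},\dots,f_m)$. Then $C_\ell$ determines $C_{\ell+1}$, and each value of $C_{\ell+1}$ arises from at most $2S$ values of $C_\ell$. For an outcome $\omega$ and $W\in\{X,Y\}$, define
$$p^W_\ell(\omega)=\Pr[W=W(\omega)\mid C_\ell=C_\ell(\omega)],$$
$$\tau_\ell(\omega)=\Pr[C_\ell=C_\ell(\omega)\mid C_{\ell+1}=C_{\ell+1}(\omega)].$$
These quantities have three properties:

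- $p_0^W=1$, because $C_0$ contains every flip.
- On $E_0$ we have $p_m^W\le2^{\lambda-n}\le2^{-D}$, because $C_m$ is constant and $W$ is not heavy.
- $p^W_{\ell+1}\ge\tau_\ell\,p^W_\ell$, because $C_\ell$ determines $C_{\ell+1}$.

Put $\delta=\eta/(8S^2)\ge2^{-\lambda}$. Given $C_{\ell+1}$, the variable $C_\ell$ has at most $2S$ values, so $\Pr[\tau_\ell<\delta]\le2S\delta$. Let $E_1$ be the event that $E_0$ holds and $\tau_\ell\ge\delta$ for all $\ell<m$. Since $m\le S$,
$$\Pr[E_1]\ge3\eta/4-2S^2\delta=\eta/2.$$

*Step 3: fix the cut.* On $E_1$, let $L$ be the first index with $\min(p^X_L,p^Y_L)\le2^{-D}$. Then $1\le L\le m$, and both $p_L^X$ and $p_L^Y$ are at least $\delta 2^{-D}\ge2^{-D-\lambda}$.

Classify the outcomes in $E_1$ by $L$, by the state of $\gamma$ at cut $L$, and by which string attains the minimum, with ties going to $X$. There are at most $2S^2$ classes, so some class $E$ has
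$$\Pr[E]\ge\frac{\eta}{4S^3}.$$
Let $\ell$ and $g$ be its cut and state. Since $\mu_n$ is symmetric in the two strings, we may assume that its string is $X$.

Let $\alpha$ be the original law of the prefix, conditioned on leading from the root $\gamma$ to $g$. Let $\beta$ be the original law of the suffix, conditioned on leading from $g$ to true. This gives (C1).

Conditioning $\Pr$ on the state $g$ gives exactly $\alpha\times\beta$. Let $Q=\Pr[\,\cdot\mid E]$. Then $Q\le(\alpha\times\beta)/\Pr[E]$, which gives (C2). On $E$ we have
$$p^W_\ell(a,b)=\alpha\{a':W(a',b)=W(a,b)\},$$
which gives (C3).

*Step 4: find unpredictable fields.* All entropies in this step are under $Q$. Since $Y$ is not heavy on $E$,
$$Q(Y=y)\le\frac8\eta\,2^{-n}\cdot\frac{4S^3}{\eta}=2^{\lambda-n}.$$
Thus $H(Y)\ge n-\lambda$.

Since $p^Y_\ell\ge2^{-D-\lambda}$ on $E$, each suffix occurs with at most $2^{D+\lambda}$ values of $Y$. Thus $H(Y\mid B)\le D+\lambda$. By (C2), $I(A;B)\le\lambda$. Therefore
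$$H(Y\mid A)\ge H(Y)-I(A;B)-H(Y\mid B)\ge n-D-3\lambda\ge n-2D.$$

Split $Y$ into $\lfloor n/(rk)\rfloor\ge n/(2rk)$ groups of $r$ fields, plus leftover bits. By subadditivity, the quantities $rk-H(\text{group}\mid A)$ sum to at most $2D$. The smallest is at most $4rkD/n$, which gives (C4). ∎

**Proof of Lemma 4.2.** Choose independent uniform indices in $I$: the indices $U_0,\dots,U_r$, and $V_{j,i}$ for $1\le j\le r$ and $1\le i\le T$.

Let $M_j$ be the collection of entries whose coordinates $0,\dots,j$ equal $U_0,\dots,U_j$. Thus $M_0$ is a slice and $M_r$ is one entry. Let $Z_i$ consist of $Z_0$ and all slices $(j,V_{j,i'})$ with $i'\le i$. Define
$$G(j,i)=\mathbb E\,H(M_j\mid Z_i),$$
where the entropy is computed with the indices fixed and the expectation is over the indices.

We claim that for $j<r$ and $i<T$,
$$G(j,i)\ge G(j+1,i)+G(j,i+1).\tag{1}$$
Let $P$ be the slice $(j+1,U_{j+1})$. The collection $M_{j+1}$ is contained in both $M_j$ and $P$, so
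$$
\begin{aligned}
H(M_j\mid Z_i)&=H(M_{j+1}\mid Z_i)+H(M_j\mid M_{j+1},Z_i)\\
&\ge H(M_{j+1}\mid Z_i)+H(M_j\mid P,Z_i).
\end{aligned}
$$
Neither $M_j$ nor $Z_i$ involves $U_{j+1}$ or $V_{j+1,i+1}$. Hence the expectation of the last term is unchanged if we replace $P$ by the slice $(j+1,V_{j+1,i+1})$. That slice is part of $Z_{i+1}$, so the expectation is at least $G(j,i+1)$. This proves (1).

Next, $G(j,i)\ge G(r,T)$ for all $j,i$, because $M_r$ is part of $M_j$ and $Z_i$ is part of $Z_T$. Use this on the boundaries $j=r$ and $i=T$. Backward induction with (1) and Pascal's rule then gives
$$G(j,i)\ge\binom{(r-j)+(T-i)}{r-j}G(r,T).$$
Since $G(0,0)\le h$, we obtain $G(r,T)\le h/\binom{r+T}{r}$. Some fixed choice of the indices $V_{j,i}$ does at least as well as this average. ∎

### B.2 Theorem 4.3

A sound sampler has $\eta>0$. Suppose for contradiction that $\lambda<n/(100k^3)$. Set
$$D=\frac n{20k},\qquad r=T=3k.$$
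For $k\ge8$ we have $3\lambda\le D\le n/2$ and $rk\le n$. Lemma 4.1 therefore gives $\alpha,\beta,Q$ and fields $\sigma$ with $rk-H_Q(\sigma\mid A)\le r/5$. Let $\tilde X^j$ be the output component that equals $\mathrm{rot}(X,\sigma_j)$ in valid values.

*Step 1: compare the offsets with uniform offsets.* Let $\iota=\log\big(n^rQ(\sigma\mid A)\big)$, evaluated at the realized values of $\sigma$ and $A$. Under $Q$ we have $\mathbb E\,\iota\le r/5$ and $\mathbb E\,2^{-\iota}\le1$. By Jensen's inequality,
$$\mathbb E\max(-\iota,0)\le\mathbb E\log(1+2^{-\iota})\le1.$$
So $\mathbb E\max(\iota,0)\le r/5+1$. Since $r\ge24$, Markov's inequality gives $Q(\iota>r)\le1/4$. Consequently, for any set $N$ of pairs $(a,v)$ with $v\in\mathbb Z_n^r$,
$$Q\big((A,\sigma)\in N\big)\le\tfrac14+2^r\,(Q_A\times\mathcal U)(N).\tag{2}$$

*Step 2: build the array.* Let $Z_0(a)$ be the tuple of states of the $rk$ roots that output $\sigma$. For $v\in\mathbb Z_n^r$, define
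$$\mathcal B_v(a)=\{b\in\operatorname{supp}\beta:\sigma(a,b)=v\}.$$
This set depends on $a$ only through $Z_0(a)$.

For $u\in\mathbb Z_n^{r+1}$, put $v(u)=(u_0-u_1,\dots,u_0-u_r)$. With $A\sim Q_A$, let the entry $W[u]$ be the possibly empty table
$$W[u]=\big(X_{u_0}(A,b)\big)_{b\in\mathcal B_{v(u)}(A)}.$$

The slice $(0,e)$ is determined by $Z_0$ and the state of the root $X_e$. For the other directions, (C1) and soundness imply that every pair $(A,b)$ in the table produces a valid value. Hence, for $1\le j\le r$ and $b\in\mathcal B_{v(u)}(A)$,
$$\tilde X^j_{u_j}(A,b)=X_{u_j+(u_0-u_j)}(A,b)=X_{u_0}(A,b).$$
So the slice $(j,e)$ is determined by $Z_0$ and the state of the root $\tilde X^j_e$.

Apply Lemma 4.2 with $h=\log S\le n$. The resulting $Z$ is a function of $A$. It is determined by at most $rk+rT=12k^2$ states, so it takes at most $S^{12k^2}$ values.

*Step 3: reconstruct $X$.* Let $\Delta_v=(X(A,b))_{b\in\mathcal B_v(A)}$. This table consists of the $n$ entries $W[u]$ with $v(u)=v$. By subadditivity and the bound $\binom{2r}r\ge4^r/(2r+1)$,
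$$\mathop{\mathbb E}_{v\sim\mathcal U}H(\Delta_v\mid Z)\le\frac{nh}{\binom{2r}r}\le\frac{n^2(2r+1)}{4^r}.\tag{3}$$

Let $d(z,v)$ be a most likely value of $\Delta_v$ given $Z=z$, and let
$$N=\{(a,v):\Delta_v(a)\ne d(Z(a),v)\}.$$
By the guessing bound, $(Q_A\times\mathcal U)(N)$ is at most the right side of (3). Since $2^r=n^3$, inequality (2) gives
$$Q\big((A,\sigma)\in N\big)\le\frac14+\frac{6k+1}{n}\le\frac12.$$

Let $F$ be the set of $(a,b)\in\operatorname{supp}Q$ with $(a,\sigma(a,b))\notin N$. Then $Q(F)\ge1/2$. On $F$, the string $X(a,b)$ is a function of $Z(a)$ and $b$. Indeed, these determine $v=\sigma(a,b)$, and $X(a,b)$ is entry $b$ of the table $d(Z(a),v)$.

*Step 4: count.* For a fixed $b$, the pairs $(a,b)\in F$ produce at most $S^{12k^2}$ strings $X$. By (C3), each such string is produced by a set of prefixes of $\alpha$-measure at most $2^{-D}$. Using (C2),
$$\tfrac12\le Q(F)\le2^\lambda S^{12k^2}2^{-D}.$$
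Thus $D\le1+\lambda+4k^2\lambda\le5k^2\lambda$. This gives $\lambda\ge n/(100k^3)$, a contradiction. ∎

### B.3 Theorem 4.4

The case $\eta=0$ is trivial. Suppose for contradiction that $\lambda<n^{1/3}/(200k)$. Apply Lemma 4.1 with $D=n/(32k)$ and $r=1$. We obtain a field $\sigma$ with $k-H_Q(\sigma\mid A)\le1/8$. Let $\tilde X$ be the output component that equals $\mathrm{rot}(X,\sigma)$ in valid values.

*Step 1: find many likely offsets.* By Pinsker's inequality, the law of $(A,\sigma)$ is within distance $1/4$ of $Q_A\times\mathcal U$. Call $(a,v)$ *good* if $Q(\sigma=v\mid A=a)\ge1/(2n)$. Suppose the remaining pairs have measure $\theta$ under $Q_A\times\mathcal U$. They have measure at most $\theta/2$ under $Q$, so $\theta\le1/2$.

Put $t=2^{\lfloor k/3\rfloor}$ and $q=n/t$, so that $t\le n^{1/3}$ and $q\le2n^{2/3}$. By averaging, some coset $V=v_0+t\mathbb Z_n$, which has $q$ elements, satisfies
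$$\mathop{\mathbb E}_{v\in V}\ \Pr_{A\sim Q_A}[(A,v)\text{ is good}]\ge\tfrac12.\tag{4}$$

*Step 2: select one suffix per offset.* Draw $A\sim Q_A$. Given $A$, draw $B_v$ independently for each $v\in V$, as follows. If $(A,v)$ is good, draw $B_v$ from the law of $B$ under $Q$ given $A$ and $\sigma=v$. Otherwise set $B_v=\bot$. Write $\mathbf B=(B_v)_{v\in V}$.

Let $\beta'$ be the equal mixture of $\beta$ and the point mass at $\bot$. For good $(a,v)$, condition (C2) gives
$$\Pr[B_v=b\mid A=a]\le\frac{2n\,Q(a,b)}{Q_A(a)}\le4n\,2^\lambda\,\frac{\alpha(a)}{Q_A(a)}\,\beta'(b).$$
For the other pairs, the density of $B_v$ with respect to $\beta'$ is at most $2$. In both cases the logarithm of the density is at most
$$\lambda+k+2+\log\Big(1+\frac{\alpha(a)}{Q_A(a)}\Big).$$
By Jensen's inequality, the last term has mean at most $1$ under $Q_A$. Also, (C2) gives $\mathrm{KL}(Q_A\|\alpha)\le\lambda$. The chain rule now yields
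$$\kappa:=\mathrm{KL}\big(\operatorname{law}(A,\mathbf B)\,\big\|\,\alpha\times(\beta')^V\big)\le\lambda+q(\lambda+k+3).\tag{5}$$

Let $X^v=X(A,B_v)$, with the convention $X(a,\bot)=\bot$. We bound the average of $H(X^v\mid\mathbf B)$ from both sides.

*Step 3: the lower bound.* Put $\pi_v=\alpha\{a':X(a',B_v)=X^v\}$. If $(A,v)$ is good, then $(A,B_v)\in\operatorname{supp}Q$, so (C3) gives $\pi_v\le2^{-D}$. Otherwise $\pi_v=1$.

Apply data processing to the map $(a,\mathbf b)\mapsto(X(a,b_v),\mathbf b)$, and then the chain rule. This gives
$$\kappa\ge\mathrm{KL}\big(\operatorname{law}(\mathbf B)\,\|\,(\beta')^V\big)-H(X^v\mid\mathbf B)+\mathbb E\log\frac1{\pi_v}.$$
The first term on the right is nonnegative. Averaging over $v$ and using (4),
$$\mathop{\mathbb E}_{v\in V}H(X^v\mid\mathbf B)\ge D/2-\kappa.\tag{6}$$

*Step 4: the upper bound.* For $s,u\in\mathbb Z_q$, put $v=v_0+t(s-u)$ and define
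$$W[s,u]=(X^v_{ts+i})_{0\le i<t},$$
with $W[s,u]=\bot$ when $B_v=\bot$.

Given $\mathbf B$, row $s$ is determined by the states of the $t$ roots $X_{ts+i}$. When $B_v\neq\bot$, the pair $(A,B_v)$ produces a valid value with $\sigma=v$, so
$$X^v_{ts+i}=\tilde X_{tu-v_0+i}(A,B_v).$$
Thus, given $\mathbf B$, column $u$ is also determined by $t$ states. Every row and column therefore has entropy at most $h=t\log S$ given $\mathbf B$.

Apply Lemma 4.2 with $r=1$, $Z_0=\mathbf B$, and $T=\lfloor\sqrt q\rfloor$. The chosen columns have total entropy at most $Th$ given $\mathbf B$. Each $X^v$ consists of $q$ entries, and these sets of entries partition the array. Hence
$$\mathop{\mathbb E}_{v\in V}H(X^v\mid\mathbf B)\le Th+\frac{qh}{T+1}\le2h\sqrt q=2\sqrt{nt}\,\log S\le\tfrac23\lambda n^{2/3}.\tag{7}$$

Combining (5), (6), and (7), for large $n$ we obtain
$$\frac n{64k}\le\tfrac23\lambda n^{2/3}+\lambda+2n^{2/3}(\lambda+k+3)\le n^{2/3}(3\lambda+2k+6).$$
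Our assumption on $\lambda$ then gives
$$\frac{n^{1/3}}{64k}<\frac{3n^{1/3}}{200k}+2k+6.$$
This is false for large $n$, because $3/200<1/64$. ∎

### B.4 Proposition 3.2

1. Use one fair flip for each basis vector. Each output is a parity of at most $M$ flips and needs $O(M)$ nodes.
2. Use the Fisher–Yates shuffle: for $i=N,\dots,2$, swap position $i$ with a uniform position $J_i\le i$. Take $J_i$ to be the index of the first success among flips of biases $1/i,1/(i-1),\dots,1/2$, or $i$ if there is none. To decide whether a given item ends in a given position, store its current position and the current $J_i$, once chosen. This takes $O(N^2)$ states over $O(N^2)$ flips, for each of $N^2$ roots.
3. For each output bit, simulate the machine and count the emitted bits, stopping when the required bit appears. This takes $O(Mmw)$ nodes per root.
4. List the support of the distribution $P$ as $z_1,\dots,z_K$. Give flip $i$ the bias $P(z_i)/\sum_{j\ge i}P(z_j)$, and return $z_i$ for the first successful flip $i$. At any cut, each root is true, false, or still waiting for a success. ∎

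### B.5 Corollary 5.1

Inline the calls in $\mathsf{Rot}_n$, and create one node for each flip and each conditional. There are $2n$ flips and at most $2n^2$ conditionals, each with three parents. This is the first network. A sampler for its joint distribution becomes a sampler for $\mu_n$ when the other roots are dropped, so Theorem 4.3 gives part 1.

For the second network, negate the result of each conditional independently with probability $1/n^2$. No negation occurs with probability at least $(1-n^{-2})^{2n^2}\ge1/16$, and this event is independent of $x$ and $y$. The output nodes therefore have overlap at least $1/16$ with $\mu_n$. By the triangle inequality, a sampler within distance $1/32$ of the network has overlap at least $1/32$ with $\mu_n$ on those nodes. Theorem 4.4 gives part 2. ∎

### B.6 Proposition 5.2

To compute bit $u$ of $\mathrm{rot}(y,\langle x\rangle_i)$, read the $k$ bits of the field, obtain its value $v$, and then read $y_{u+v}$. This decision tree has depth $k+1$ and $O(n)$ nodes, and it respects the order that places $x$ before $y$.

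There are at most $n^2$ such bits. Together with $x$ and $y$ themselves, they form one BDD of size $O(n^3)$. The rotations of $x$ form a second BDD in the same way, with $y$ before $x$. ∎
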